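\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cJ}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D_{\mathrm{onl}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Pointwise Entropy for Online Realizable Regression\\ and Tight Bounds for ReLU Networks}
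\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doron-Arad, Mehalel and Mossel proved that under a $c$-approximate pseudo-metric loss, the online dimension of a class is at most $4c\,\Phi$, where $\Phi$ is the integral of its metric entropy in the sup distance. We replace $\Phi$ by a \emph{pointwise entropy potential} $\Pi\le\Phi$, which only requires a random approximation that is accurate on each single instance with probability $3/4$. This potential can be finite when both $\Phi$ and the integral of the sequential fat-shattering dimension diverge, and its sequential version is equivalent to the online dimension. The proof also lowers $4c$ to the optimal constant $2c$.

The bound extends beyond realizability, which answers a question of those authors. If the best hypothesis has loss $L^\star$, a deterministic learner has loss $O(c^2(L^\star+\Pi))$. For pseudo-metric losses, a randomized learner achieves the optimal bound $L^\star+O(\sqrt{\Pi L^\star}+\Pi)$. Neither bound depends on the horizon.

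For bounded ReLU networks of fixed depth and width on $\R^d$, we show that $\Pi=O(\log d)$, whereas $\Phi=\Omega(d)$. For sums of $k$ ReLUs, a further argument improves the cumulative squared loss from $O(k^2\log^4d)$ to $O(k^2\log d)$. This is optimal when $d\ge k^{2+\theta}$ for a fixed $\theta>0$.
\end{abstract}

\section{Introduction}

When the labels come from a known class, an online regression algorithm may incur finite total loss over infinitely many rounds. Covering numbers give a convenient way to prove this, but they demand more than the problem does. A cover approximates the target on all instances simultaneously, while the learner is tested on one instance per round. We ask: \emph{does approximation on one instance at a time suffice for a horizon-free bound, and does such a bound survive errors in the labels?}

Let $\cH\subseteq\cY^{\cX}$ be a nonempty class. In round $t$ the learner receives $x_t\in\cX$, outputs $\hat y_t\in\cY$, and pays $\ell(\hat y_t,y_t)\ge0$ once $y_t$ is revealed. A sequence is \emph{realizable} if one $h\in\cH$ gives all its labels. Throughout, $\ell$ is a \emph{$c$-approximate pseudo-metric} for some $c\ge1$: it is symmetric, vanishes on the diagonal, and satisfies $\ell(y,y')\le c(\ell(y,y'')+\ell(y'',y'))$. Logarithms, entropies and divergences are in base $2$.

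Attias et al.~\cite{AHKKV} showed that the minimax realizable cumulative loss lies between $\D(\cH)/(2c)$ and $\D(\cH)$, where $\D$ is the online dimension (Definition~\ref{def:dim}). Let $N(\cH,\eps)$ be the covering number of $\cH$ under $d_\ell(f,g)=\sup_x\ell(f(x),g(x))$. The main theorem of Doron-Arad, Mehalel and Mossel~\cite[Theorem 1.1]{DMM} states that, for classes of finite diameter,
\begin{equation}\label{eq:old}
\D(\cH)\le4c\,\Phi(\cH),\qquad \Phi(\cH):=\int_0^\infty\log N(\cH,\eps)\,d\eps .
\end{equation}
We prove this bound with a smaller entropy and the optimal constant, and we extend the resulting loss guarantee to arbitrary sequences.

\subsection{Our Results}

Fix $\delta\in(0,1/2)$. A distribution $Q$ on functions $g:\cX\to\cY$ is \emph{$\eps$-accurate for $h$} if
\[
Q\{g:\ell(g(x),h(x))>\eps\}\le\delta\qquad\text{for each }x\in\cX .
\]
No function drawn from $Q$ has to be uniformly close to $h$. Given a prior $P$, let $\kappa_\delta(h,\eps;P)$ be the infimum of $\KL(Q\|P)$ over such $Q$. The \emph{pointwise entropy potential} is
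\[
\Pi_\delta(\cH):=\inf_{(P_\eps)}\ \sup_{h\in\cH}\ \int_0^\infty\kappa_\delta(h,\eps;P_\eps)\,d\eps ,
\]
where the infimum is over piecewise constant families of priors.

In the sequential version, $g$ is any deterministic online strategy, and errors above the level $\delta$ are allowed at a price. For a finite labeled sequence $S=(x_t,y_t)_t$, let $g_t$ be the prediction of $g$ in round $t$. Put $\lambda_\delta=\log\frac{1-\delta}{\delta}$ and
\begin{align*}
K_\delta(S,\eps;P)&:=\inf_Q\Big\{\KL(Q\|P)+\lambda_\delta\sum_t\big(Q\{g:\ell(g_t,y_t)>\eps\}-\delta\big)_+\Big\},\\
\Psi_\delta(\cH)&:=\inf_{(P_\eps)}\ \sup_{S\text{ realizable}}\ \int_0^\infty K_\delta(S,\eps;P_\eps)\,d\eps .
\end{align*}
We write $H(\delta)$ for the binary entropy and abbreviate $\Pi=\Pi_{1/4}$.

\begin{theorem}[Online dimension via pointwise entropy]\label{thm:main}
For every class $\cH$, every $c$-approximate pseudo-metric loss and every $\delta\in(0,1/2)$,
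\[
\D(\cH)\le\frac{2c}{1-H(\delta)}\,\Psi_\delta(\cH)
\qquad\text{and}\qquad
\Psi_\delta(\cH)\le\Pi_\delta(\cH)\le\Phi(\cH).
\]
In particular, $\D(\cH)\le11c\,\Pi(\cH)$. Conversely, $\Psi_\delta(\cH)\le\lambda_\delta\,\D(\cH)$.
\end{theorem}

The idea is to follow a uniformly random branch of a scaled Littlestone tree. An $\eps$-accurate random function predicts the direction taken at each node of gap above $2c\eps$ with error probability at most $\delta$. It therefore carries at least $1-H(\delta)$ bits about each such choice. The chain rule adds up these contributions, so no union bound over instances is needed.

Letting $\delta\to0$ gives the best constant in \eqref{eq:old}.

\begin{corollary}\label{cor:constant}
We have $\D(\cH)\le2c\,\Phi(\cH)$. For every $c\ge1$, the constant $2c$ is optimal.
\end{corollary}

For absolute loss, Daskalakis and Golowich~\cite{DG} gave another entropy-type bound, based on the integral of the sequential fat-shattering dimension $\operatorname{fat}_\alpha$. The potential $\Pi$ applies to classes beyond the reach of both integrals.

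\begin{proposition}\label{prop:example}
Let $\cH=\{\mathbf 1_A/|A|:A\subset\mathbb N\text{ finite and nonempty}\}$, with absolute loss. Then $\Pi(\cH)\le5$, whereas $N(\cH,\eps)=\infty$ for all $\eps<1/2$ and $\int_0^1\operatorname{fat}_\alpha(\cH)\,d\alpha=\infty$.
\end{proposition}

\subsection*{Near-Realizable Regression}

For an arbitrary sequence of length $T$, let $L^\star=\inf_{h\in\cH}\sum_{t\le T}\ell(h(x_t),y_t)$. Section 1.3 of~\cite{DMM} asks whether an entropy potential yields a guarantee that is essentially linear in $L^\star$. The answer is yes, even for the smaller potential.

\begin{theorem}\label{thm:noise}
Let $\Pi(\cH)<B<\infty$. There are learners, knowing neither $T$ nor $L^\star$, with the following guarantees on every sequence.
\begin{enumerate}
\item[(i)] A deterministic learner has cumulative loss at most $101c^2(L^\star+B)$.
\item[(ii)] If $c=1$, a randomized learner has expected cumulative loss at most $L^\star+C(\sqrt{BL^\star}+B)$, where $C$ is universal. In the worst case over classes, the excess term is optimal up to the value of $C$.
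\end{enumerate}
\end{theorem}

\subsection*{ReLU Networks}

Here $\cX$ is the Euclidean unit ball of $\R^d$, the labels lie in $[-1,1]$, the loss is squared, and $\clip$ is the projection onto $[-1,1]$. As in~\cite{DMM}, for $L\ge2$ the class $\cH^{\mathrm{deep}}_{L,k,d}$ consists of the functions
\[
h(x)=\clip(a\cdot z^{(L-1)}+a_0),\qquad z^{(0)}=x,\qquad z^{(r)}=\relu(W_rz^{(r-1)}+b_r)\in\R^k .
\]
The rows of each $W_r$ have Euclidean norm at most $1$, and all other parameters lie in $[-1,1]$.

\begin{theorem}\label{thm:deep}
We have $\Pi(\cH^{\mathrm{deep}}_{L,k,d})=O_L\big(k^L\log^2(2k)\log(2d)\big)$, whereas $\Phi(\cH^{\mathrm{deep}}_{L,k,d})=\Omega(d)$.
\end{theorem}

By Theorem~\ref{thm:main}, the same upper bound holds for the minimax loss. A lower bound of $\Omega_L(k^L\log(d/k^L))$ holds for $k\ge2$ as $d/k^L\to\infty$~\cite[Appendix D]{DMM}. Thus the minimax loss is $\Theta(\log d)$ for all fixed $k,L\ge2$. For one hidden layer, a separate analysis of the random branch also gives the right dependence on $k$.

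\begin{theorem}\label{thm:shallow}
Let $\sigma:\R\to\R$ be $1$-Lipschitz with $\sigma(0)=0$. Let $\cH$ consist of the functions $\clip(\sum_ia_i\sigma(w_i\cdot x))$, with any finite number of terms, such that $\|w_i\|_2\le1$ and $\sum_i|a_i|\le k$. Then $\D(\cH)\le Ck^2\log(2d)$ for a universal constant $C$.
\end{theorem}

For $\sigma=\relu$ this class contains the bounded $k$-ReLU class $\cH_{k,d}$ of~\cite{DMM}, which has $k$ terms and $|a_i|\le1$. Their Theorem 1.7 gives a lower bound of $\Omega(k^2\log(d/k^2))$ for $k\ge2$ as $d/k^2\to\infty$. So for fixed $\theta>0$, the minimax loss of $\cH_{k,d}$ is $\Theta(k^2\log d)$ throughout the range $k\ge2$, $d\ge k^{2+\theta}$.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Class}&\textbf{Bound in~\cite{DMM}}&\textbf{This paper}\\
\midrule
Arbitrary&$4c\,\Phi$&$\min\{2c\,\Phi,\ 11c\,\Pi\}$\\
Bounded $k$-ReLU&$O(k^2\log^4d)$&$O(k^2\log(2d))$\\
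Depth $L$, width $k$&$O_L(k^L\log^{3L+1}(2dk))$&$O_L(k^L\log^2(2k)\log(2d))$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the online dimension.}
\end{table}

\subsection{Related Work}

The closest results are \eqref{eq:old} and the fat-shattering bound of~\cite{DG}. The latter paper also combines learners that work at different scales, as we do in Theorem~\ref{thm:noise}(i). For binary classes of Littlestone dimension $D$, Filmus et al.~\cite{FHMM} proved that the optimal randomized mistake bound is $L^\star+\Theta(\sqrt{DL^\star}+D)$. They also measure trees by averaging over a random branch.

At a single scale and with binary labels, our information argument is the augmented-index argument by which Feldman and Xiao~\cite{FX} bound Littlestone dimension by one-way communication complexity. Placing the supremum outside the integral is the idea of majorizing measures~\cite{Tal}, which Block, Dagan and Rakhlin~\cite{BDR} applied to sequential Rademacher complexity. Chained divergences and mutual informations appear in generalization bounds~\cite{AB,AAV}. Our learners build on weighted majority~\cite{LW} and on optimistic follow-the-regularized-leader~\cite{RS}.

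Theorem~\ref{thm:deep} combines the Gaussian posteriors of PAC-Bayes margin bounds~\cite{LS} with randomized multilevel estimation~\cite{RG}. The network bounds in~\cite{DMM} use the sequential contraction inequality of~\cite{RST}, which costs a factor $\log^{3/2}T$ at each application. Theorem~\ref{thm:shallow} avoids it through a multiscale variant of the online PCA of Karnin and Liberty~\cite{KarL}.

\subsection{Discussion}

\paragraph{The converse.}
The inequality $\Psi_\delta\le\lambda_\delta\D$ is the easy part of Theorem~\ref{thm:main}, since a prior may put all its mass on an optimal learner. It shows that the sequential potential loses only a constant factor, but it does not help to compute $\D$. For that purpose we use $\Pi$, whose definition involves neither trees nor learners. We do not claim a converse for $\Pi$.

\paragraph{Remaining gaps.}
Our learners need not be efficient. For deep networks with $d\ge k^{L+\theta}$, a factor $\log^2k$ separates the upper and lower bounds. For shallow networks, we do not determine the rate when $d\le k^{2+o(1)}$.

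\paragraph{Organization.}
Section~\ref{sec:prel} fixes definitions. Section~\ref{sec:potential} proves Theorem~\ref{thm:main} and compares the potentials, and Section~\ref{sec:noise} proves Theorem~\ref{thm:noise}. The network bounds are proved in the appendices.

\section{Preliminaries}\label{sec:prel}

The letter $C$ denotes universal constants, and $C_L$ denotes constants depending only on $L$. Their values may change between occurrences.

\begin{definition}[Online dimension~\cite{AHKKV}]\label{def:dim}
A \emph{scaled Littlestone tree} is a complete binary tree with an instance $x_u$ at each internal node $u$ and labels $s_{u,0},s_{u,1}$ on the edges leaving $u$. The \emph{gap} of $u$ is $\gamma_u=\ell(s_{u,0},s_{u,1})$. The tree is \emph{realizable} if every finite path from the root spells a realizable sequence. The online dimension $\D(\cH)$ is the supremum, over realizable trees, of the infimum over branches of the sum of the gaps.
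\end{definition}

Finite trees suffice. Indeed, if every finite truncation of an infinite tree has a branch of total gap at most $V$, then so does the whole tree, by K\"onig's lemma.

\begin{theorem}[{\cite[Theorem 7]{AHKKV}}]\label{thm:soa}
For every $\eta>0$, some deterministic learner has loss at most $\D(\cH)+\eta$ on all realizable sequences. No deterministic learner guarantees less than $\D(\cH)/(2c)$.
\end{theorem}

\paragraph{Priors.}
We equip the set of strategies with the $\sigma$-algebra generated by the maps $g\mapsto\ell(g_t,y)$, over all histories, current instances and labels $y$. Functions are strategies that ignore the history. A family $(P_\eps)_{\eps>0}$ is \emph{piecewise constant} if it changes finitely often on each compact subinterval of $(0,\infty)$. For a fixed prior, $\kappa_\delta$ and $K_\delta$ are nonincreasing in $\eps$, so our integrands are measurable. We may describe $P$ and $Q$ by distributions on parameters that determine $g$, since passing to $g$ cannot increase the divergence.

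\section{A Pointwise Potential Bound for Online Realizable Regression}\label{sec:potential}

\subsection{Information along a random branch}

Fix a realizable tree of depth $n$. For $b\in\{0,1\}^n$, let $S_b$ be the labeled sequence along the branch $b$, and let $\gamma_t(b)$ be its $t$-th gap. Expectations over $b$ are uniform.

\begin{theorem}[Random-branch bound]\label{thm:branch}
For every piecewise constant family $(P_\eps)$,
\[
\E_b\sum_{t=1}^n\gamma_t(b)\le\frac{2c}{1-H(\delta)}\ \E_b\int_0^\infty K_\delta(S_b,\eps;P_\eps)\,d\eps .
\]
\end{theorem}

We first treat one scale.

\begin{lemma}[Large gaps carry information]\label{lem:fano}
For every prior $P$ and every $\eps>0$,
\[
(1-H(\delta))\ \E_b\,\#\{t:\gamma_t(b)>2c\eps\}\le\E_b\,K_\delta(S_b,\eps;P).
\]
\end{lemma}

\begin{proof}
Choose any distributions $Q_b$. Let $e_t(b)$ be the probability that $g\sim Q_b$ has loss above $\eps$ in round $t$ of $S_b$. Draw $b$, and then draw $g\sim Q_b$. With $\bar Q=\E_bQ_b$,
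\begin{equation}\label{eq:chain}
\E_b\KL(Q_b\|P)=I(b;g)+\KL(\bar Q\|P)\ge I(b;g)=\sum_{t=1}^nI(b_t;g\mid b_{<t}).
\end{equation}

Condition on $b_{<t}=u$, where $\gamma_u>2c\eps$. The history and the current instance are now fixed, so $g_t$ depends only on $g$. Guess $b_t=0$ if $\ell(g_t,s_{u,0})\le\eps$, and guess $b_t=1$ otherwise. By the approximate triangle inequality, no prediction is within $\eps$ of both edge labels. The guess is therefore correct whenever $\ell(g_t,s_{u,b_t})\le\eps$, and its error probability satisfies $p_u\le\E[e_t(b)\mid b_{<t}=u]$.

The function $H$ is concave and $H'(\delta)=\lambda_\delta>0$. Fano's inequality gives
\[
I(b_t;g\mid b_{<t}=u)\ge1-H(p_u)\ge1-H(\delta)-\lambda_\delta\,\E\big[(e_t(b)-\delta)_+\mid b_{<t}=u\big].
\]
The other nodes contribute nonnegative amounts to \eqref{eq:chain}. Hence
\[
(1-H(\delta))\,\E_b\,\#\{t:\gamma_t(b)>2c\eps\}\le\E_b\Big[\KL(Q_b\|P)+\lambda_\delta\sum_t(e_t(b)-\delta)_+\Big].
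\]
Take the infimum over each of the finitely many $Q_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:branch}]
Apply Lemma~\ref{lem:fano} with $P=P_\eps$ and integrate over $\eps$. A node of gap $\gamma$ is counted for $\eps\in(0,\gamma/(2c))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Some branch has total gap at most the average, and every $S_b$ is realizable. So the first inequality follows from Theorem~\ref{thm:branch}. The constant $11$ comes from $1-H(1/4)>0.188$.

If $h$ realizes $S$ and $Q$ is $\eps$-accurate for $h$, the penalty in $K_\delta$ vanishes. Thus $\Psi_\delta\le\Pi_\delta$.

Suppose $\Phi<\infty$, and fix $r>1$. For $\eps\in(r^{j-1},r^j]$, let $P_\eps$ be uniform on a smallest $r^{j-1}$-cover. The point mass at a center close to $h$ shows that $\kappa_\delta(h,\eps;P_\eps)\le\log N(\cH,\eps/r)$. Hence $\Pi_\delta\le r\Phi$, and we let $r\downarrow1$.

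Finally, let every $P_\eps$ be the point mass at the learner of Theorem~\ref{thm:soa}, and take $Q=P_\eps$. Then $K_\delta(S,\eps;P_\eps)\le\lambda_\delta\#\{t:\ell(\hat y_t,y_t)>\eps\}$. For realizable $S$ this integrates to at most $\lambda_\delta(\D(\cH)+\eta)$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Comparison with covering numbers}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
The inequality is the limit $\delta\to0$ of Theorem~\ref{thm:main}. For optimality, take $\cY=\{0,1,*\}$ with $\ell(0,1)=2c$ and $\ell(0,*)=\ell(1,*)=1$. On $n$ instances, let $\cH$ consist of all binary functions and the constant function $*$. Then $\D(\cH)\ge2cn$ and $\Phi(\cH)=\log(2^n+1)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Indicators of singletons are at mutual distance $1$, which proves the claim on covers. The sets $A$ of size $m$ realize all patterns in $\{0,1/m\}^m$ on $m$ fixed instances. Thus $\operatorname{fat}_{1/(2m)}(\cH)\ge m$, and the integral diverges.

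For $\eps>1$, let $P_\eps$ be the point mass at the zero function. For $\eps\le1$, use the following prior. With probability $1/2$, take the zero function. With probability $2^{-m-1}$, for $m\ge1$, take independent values $g(x)$ equal to $1/m$ with probability $1/4$ and to $0$ otherwise.

Let $h=\mathbf 1_A/m$ with $|A|=m$. For $\eps\in[1/m,1]$, the zero function is accurate and costs at most one bit. For $\eps<1/m$, condition on choosing component $m$ and on $g=1/m$ throughout $A$. This distribution errs on each instance with probability at most $1/4$, and it costs at most $m+1+2m\le4m$ bits. The integral is at most $5$.
\end{proof}

\section{Near-Realizable Regression}\label{sec:noise}

In this section $\delta=1/4$ and $B>\Pi(\cH)$. We will use the fact that $a\le\sum_{j\in\Z:\,2^j<a}2^j\le2a$ for $a\ge0$.

\begin{lemma}[Dyadic priors]\label{lem:dyadic}
There are priors $P^j$, $j\in\Z$, and distributions $Q_h^j$ that are $2^j$-accurate for $h$, such that $\sum_j2^j\KL(Q_h^j\|P^j)\le2B$ for every $h\in\cH$.
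\end{lemma}

\begin{proof}
Take a family $(P_\eps)$ witnessing $\Pi(\cH)<B$. Let $P^j$ be its average over $(2^{j-1},2^j]$, which is a finite mixture. Mixtures of $2^j$-accurate distributions are $2^j$-accurate, and $\KL$ is jointly convex. Hence
\[
2^{j-1}\kappa_\delta(h,2^j;P^j)\le\int_{2^{j-1}}^{2^j}\kappa_\delta(h,\eps;P_\eps)\,d\eps .
\]
The sum over $j$ is strictly less than $B$, so sufficiently good near-minimizers $Q_h^j$ satisfy the claim.
\end{proof}

\subsection{A deterministic learner}

The learner keeps one distribution for each scale $j$, initially $P^j$. A function $g$ \emph{misses} a label $y$ at scale $j$ in round $t$ if $\ell(g(x_t),y)>2c\,2^j$. Scale $j$ \emph{rejects} $y$ if these functions have current mass at least $1/2$. Put
\[
\Delta_t(y)=\sum_{j\text{ rejects }y}2^j .
\]
Predict a label $\hat y_t$ with $\Delta_t(\hat y_t)\le\inf_y\Delta_t(y)+2^{-t}B$. After seeing $y_t$, update only the scales that reject it: divide the weights of the functions that miss $y_t$ by $3$, and renormalize.

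\begin{proof}[Proof of Theorem~\ref{thm:noise}(i)]
If scale $j$ rejects neither $y$ nor $y'$, some function misses neither, so $\ell(y,y')\le4c^22^j$. Summing over the scales with $2^j<\ell(y,y')/(4c^2)$ gives $\ell(y,y')\le4c^2(\Delta_t(y)+\Delta_t(y'))$. If scale $j$ is updated $M_j$ times, it follows that
\begin{equation}\label{eq:updates}
\sum_t\ell(\hat y_t,y_t)\le4c^2B+8c^2\sum_t\Delta_t(y_t)=4c^2B+8c^2\sum_j2^jM_j .
\end{equation}

Fix $h\in\cH$, and let $n_j=\#\{t:\ell(h(x_t),y_t)>2^j\}$. Outside these $n_j$ rounds, a function drawn from $Q_h^j$ misses $y_t$ with probability at most $1/4$. At every update the normalizing constant is at most $2/3$. So an update changes the divergence of $Q_h^j$ from the current distribution by at most $Q_h^j(\text{miss})\log3-\log(3/2)$. This divergence stays nonnegative, and therefore
\[
\big(\log\tfrac32-\tfrac14\log3\big)M_j\le\KL(Q_h^j\|P^j)+\tfrac34(\log3)\,n_j .
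\]
Thus $M_j\le5.3\KL(Q_h^j\|P^j)+6.3\,n_j$. Also $\sum_j2^jn_j\le2\sum_t\ell(h(x_t),y_t)$. By Lemma~\ref{lem:dyadic}, the right side of \eqref{eq:updates} is at most $89c^2B+101c^2\sum_t\ell(h(x_t),y_t)$. Take the infimum over $h$.
\end{proof}

\subsection{The optimal small-loss bound for pseudo-metrics}

Now let $c=1$. We turn the potential into a regularizer and use the deterministic predictions as hints. For a finitely supported distribution $\nu$ on $\cH$, define
\[
\nu_{j,n}=\sum_h\nu(h)\,(Q_h^j\otimes Q_h^{j+1})^{\otimes n},\qquad
R(\nu)=\sum_{j\in\Z}\sum_{n\ge1}\frac{2^j}{n^3}\KL\big(\nu_{j,n}\,\big\|\,(P^j\otimes P^{j+1})^{\otimes n}\big).
\]
Convexity, additivity of $\KL$ and Lemma~\ref{lem:dyadic} give $0\le R\le3B\sum_nn^{-2}\le5B$. Moreover,
\[
\cJ(\nu,\nu'):=\frac{R(\nu)+R(\nu')}2-R\Big(\frac{\nu+\nu'}2\Big)=\sum_{j,n}\frac{2^j}{n^3}\JS(\nu_{j,n},\nu'_{j,n}),
\]
where $\JS(\mu,\mu')=\frac12\KL(\mu\|\bar\mu)+\frac12\KL(\mu'\|\bar\mu)$ and $\bar\mu=(\mu+\mu')/2$. If a function $Z$ has second moment at most $v$ under both $\mu$ and $\mu'$, then
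\begin{equation}\label{eq:js}
|\E_\mu Z-\E_{\mu'}Z|\le\sqrt{8v\JS(\mu,\mu')} .
\end{equation}
To see this, write $d\mu=(1+r)\,d\bar\mu$. The inequality $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$ gives $\JS\ge\frac12\int r^2d\bar\mu$. The difference of the means is $2\int Zr\,d\bar\mu$, so Cauchy--Schwarz proves \eqref{eq:js}.

\begin{lemma}[Strong convexity]\label{lem:convex}
Fix $x,y,y'$. Let $\rho=\min\{\ell(y,y'),\diam(\cH)\}$ and $q(h)=\ell(h(x),y)-\ell(h(x),y')$. For all finitely supported $\nu,\nu'$,
\[
|\langle\nu-\nu',q\rangle|\le C\sqrt{\rho\,\cJ(\nu,\nu')} .
\]
\end{lemma}

\begin{proof}
The function $a\mapsto(\ell(a,y)-\ell(a,y'))/2$ is $1$-Lipschitz for $\ell$, and its oscillation on $\{h(x):h\in\cH\}$ is at most $\rho$. We may assume $\rho>0$. Subtract its value at one point of this set and truncate to $[-\rho,\rho]$. This gives a $1$-Lipschitz function $F$ with $|F|\le\rho$ such that $q(h)-2F(h(x))$ does not depend on $h$. We will express $F(h(x))$ as a sum of expectations to which \eqref{eq:js} applies.

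Fix $h$ and put $f=F(h(x))$. Draw independent functions $g_{j,i}\sim Q_h^j$ for $j\in\Z$ and $i\ge1$. Let $m_{j,n}$ be the lower median of $F(g_{j,1}(x)),\dots,F(g_{j,n}(x))$, and call it \emph{good} if $|m_{j,n}-f|\le2^j$. By Hoeffding's inequality, it is bad with probability at most $e^{-n/8}$. Set $V_{j,0}=0$, and let $V_{j,n}$ be the projection of $V_{j,n-1}$ onto the interval
\[
[m_{j,n}-2n2^j,\ m_{j,n}+2n2^j].
\]
These variables have three properties.
\begin{itemize}
\item If $m_{j,n}$ is good, then $|V_{j,n}-f|\le3n2^j$.
\item If $m_{j,n-1}$ and $m_{j,n}$ are good, the two intervals are nested, so $V_{j,n}=V_{j,n-1}$.
\item If $2^j\ge\rho$, every interval contains $0$, so $V_{j,n}=0$ for all $n$.
\end{itemize}
The first index from which all medians at scale $j$ are good has expectation at most $C$. Hence $V_{j,n}$ is almost surely eventually equal to a limit $V_j$, and $\E|V_j-f|\le C2^j$.

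Let $D_{j,n}$ be $V_{j,n}-V_{j+1,n}$ truncated to $[-9n2^j,9n2^j]$, and let $Z_{j,n}=D_{j,n}-D_{j,n-1}$. The truncation is inactive when $m_{j,n}$ and $m_{j+1,n}$ are good. So for $n\ge2$, the variable $Z_{j,n}$ vanishes unless one of the four medians at scales $j,j+1$ and times $n-1,n$ is bad. Since $|Z_{j,n}|\le18n2^j$, for all $n\ge1$ we have
\[
\E Z_{j,n}^2\le Cn^24^je^{-n/8}.
\]
Also $\sum_nZ_{j,n}=V_j-V_{j+1}$ almost surely. Telescoping over $j$ gives the absolutely convergent expansion
\[
F(h(x))=\sum_{j:\,2^j<\rho}\ \sum_{n\ge1}\E Z_{j,n}.
\]

The variable $Z_{j,n}$ is a function of $(g_{j,i},g_{j+1,i})_{i\le n}$, and this function does not depend on $h$. Apply \eqref{eq:js} to it with $\nu_{j,n}$ and $\nu'_{j,n}$, and then use Cauchy--Schwarz:
\[
|\langle\nu-\nu',q\rangle|\le C\Big(\sum_{2^j<\rho}\sum_n2^jn^5e^{-n/8}\Big)^{1/2}\cJ(\nu,\nu')^{1/2}\le C\sqrt{\rho\,\cJ(\nu,\nu')}.\qedhere
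\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(ii)]
Let $\hat y_t$ be the prediction of the deterministic learner. Put $\ell_t(h)=\ell(h(x_t),y_t)$ and $\hat\ell_t(h)=\ell(h(x_t),\hat y_t)$, and set
\[
\rho_t=\min\{\ell(\hat y_t,y_t),\diam(\cH)\},\qquad s_t=B+\sum_{i\le t}\rho_i,\qquad\eta_t=\sqrt{B/s_{t-1}} .
\]
Choose a finitely supported $\nu_t$ that minimizes
\[
A_t(\nu)=R(\nu)/\eta_t+\Big\langle\nu,\ \hat\ell_t+\sum_{i<t}\ell_i\Big\rangle
\]
to within $2^{-t}B$. Draw $h\sim\nu_t$ and predict $h(x_t)$.

Comparing $\nu_t$ with $(\nu+\nu_t)/2$ shows that $A_t(\nu)\ge A_t(\nu_t)+2\cJ(\nu,\nu_t)/\eta_t-2^{1-t}B$ for every $\nu$. Let $G_t(\nu)=R(\nu)/\eta_t+\langle\nu,\sum_{i\le t}\ell_i\rangle$ and $G_0=0$. By Lemma~\ref{lem:convex},
\[
G_t(\nu)-G_t(\nu_t)\ge\frac{2\cJ(\nu,\nu_t)}{\eta_t}-C\sqrt{\rho_t\,\cJ(\nu,\nu_t)}-2^{1-t}B\ge-C\eta_t\rho_t-2^{1-t}B .
\]
Since $\eta_t$ is nonincreasing and $R\ge0$, we also have $G_t(\nu_t)\ge\inf G_{t-1}+\langle\nu_t,\ell_t\rangle$. Finally, $\inf G_T\le L^\star+5B/\eta_T$. Telescoping gives
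\[
\sum_{t\le T}\langle\nu_t,\ell_t\rangle\le L^\star+\frac{5B}{\eta_T}+C\sum_{t\le T}\eta_t\rho_t+2B .
\]
Trees of depth one and Theorem~\ref{thm:main} show that $\rho_t\le\diam(\cH)\le\D(\cH)\le11B$. Thus $s_t\le12s_{t-1}$, and
\[
\sum_t\eta_t\rho_t\le\sqrt{12B}\,\sum_t\frac{s_t-s_{t-1}}{\sqrt{s_t}}\le2\sqrt{12Bs_T}.
\]
The expected loss is therefore at most $L^\star+C\sqrt{Bs_T}$. Part (i) gives $s_T\le102(B+L^\star)$, which proves the upper bound.

For optimality, take all binary functions on $n$ instances, with absolute loss, so that $\Pi\le\Phi=n$. Present each instance $m$ times with independent uniform binary labels. Every learner has expected loss at least $nm/2$, whereas $\E L^\star\le nm/2-\Omega(n\sqrt m)$. With $B=2n$, we have $\sqrt{BL^\star}+B=O(n\sqrt m)$.
\end{proof}

\appendix

\section{Pointwise entropy of depth-$L$, width-$k$ networks}

Let $\cH=\cH^{\mathrm{deep}}_{L,k,d}$ and $m=\lceil\log_4k\rceil$. Adding Gaussian noise to the first layer costs a divergence that does not depend on $d$. However, the biases that the noise creates can add up over the $k$ neurons. The next lemma reduces them by random corrections.

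\begin{lemma}[Encoding the first layer]\label{lem:layer}
Fix $\tau>0$ and $1$-Lipschitz functions $\phi_1,\dots,\phi_k$. There is a prior $P$ on maps $Y:\cX\to\R^k$ with the following property. For all $w_1,\dots,w_k$ in the unit ball, there is a distribution $Q$ with $\KL(Q\|P)\le k(m+1)/\tau^2$ such that, writing $y(x)=(\phi_i(w_i\cdot x))_{i\le k}$,
\[
\E_Q\big(v\cdot(Y(x)-y(x))\big)^2\le5(m+1)\tau^2\qquad\text{for all }x\in\cX\text{ and }\|v\|_2\le1 .
\]
\end{lemma}

\begin{proof}
All draws below are independent. For each $i$, draw $G_{i,0}\sim\mathcal N(w_i,\tau^2I)$. For $1\le l\le m$, draw a bit $\chi_{i,l}$ with mean $4^{-l}$. If it equals $1$, also draw $G_{i,l}\sim\mathcal N(w_i,4^{-l}\tau^2I)$ and $G'_{i,l}\sim\mathcal N(w_i,4^{1-l}\tau^2I)$. Put
\[
Y_i(x)=\phi_i(G_{i,0}\cdot x)+\sum_{l:\,\chi_{i,l}=1}4^l\big(\phi_i(G_{i,l}\cdot x)-\phi_i(G'_{i,l}\cdot x)\big).
\]
This defines $Q$. The prior $P$ is the same construction with every $w_i=0$. The divergence for one neuron is at most
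\[
\frac1{2\tau^2\ln2}\Big(1+\sum_{l=1}^m4^{-l}(4^l+4^{l-1})\Big)\le\frac{m+1}{\tau^2}.
\]

The mean of $Y_i(x)$ telescopes to $\E\phi_i(G\cdot x)$, where $G\sim\mathcal N(w_i,4^{-m}\tau^2I)$. Its bias is therefore at most $2^{-m}\tau\le\tau/\sqrt k$. The first term of $Y_i(x)$ has variance at most $\tau^2$. Level $l$ has second moment at most $4^l(4^{-l}+4^{1-l})\tau^2=5\tau^2$. The neurons are independent and $\|v\|_1\le\sqrt k$, so the mean squared error in direction $v$ is at most $(1+5m)\tau^2+\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Each $W_r$ has operator norm at most $\sqrt k$, and by induction $\|z^{(r)}\|_2\le(r+1)k^{r/2}$. Consider two admissible parameter vectors whose entries differ by at most $\eta$. Changing one layer at a time shows that their outputs differ by at most $C_Lk^L\sqrt d\,\eta$, and by at most $C_Lk^L\eta$ if they share $W_1$. There are $kd$ parameters in $W_1$ and at most $2Lk^2$ others. Partition the parameter space into small cubes, and choose an admissible point in each cube that has one. For $\eps\le4$ this gives
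\begin{equation}\label{eq:small}
\log N(\cH,\eps)\le C_L(kd+k^2)\log(8kd/\eps).
\end{equation}
It also lets us round the parameters outside $W_1$ to a fixed set of logarithmic size at most $C_Lk^2\log(8k/\eps)$, while changing the output uniformly by at most $\sqrt\eps/2$.

Write the rounded network as $F(y(x))$, where $y(x)$ is the first hidden layer. Then
\[
|F(y)-F(y')|^2\le k^{L-2}\sum_{i=1}^k\big(v_i\cdot(y-y')\big)^2\qquad(y,y'\in\R^k)
\]
for some vectors with $\|v_i\|_2\le1$. For $L\ge3$ these are the rows of $W_2$, because the remaining layers are together $k^{(L-2)/2}$-Lipschitz. For $L=2$, take every $v_i=a/\sqrt k$.

Apply Lemma~\ref{lem:layer} with $\phi_i(u)=\relu(u+b_{1,i})$ and $\tau^2=\eps/(80(m+1)k^{L-1})$. Then $\E|F(Y(x))-F(y(x))|^2\le\eps/16$. By Markov's inequality, this difference exceeds $\sqrt\eps/2$ with probability at most $1/4$. So the law of $F\circ Y$ is $\eps$-accurate for the original network. Let the prior choose the rounded parameters uniformly and then draw $Y$ from the prior of the lemma. For every $h\in\cH$ we obtain
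\begin{equation}\label{eq:large}
\kappa_{1/4}(h,\eps;P)\le\frac{80(m+1)^2k^L}{\eps}+C_Lk^2\log(8k/\eps).
\end{equation}

On each dyadic interval in $(0,4]$, use the prior constructed for its left endpoint $\eps$. This is the uniform prior on a cover as in \eqref{eq:small} if $\eps\le1/d$, and the prior of \eqref{eq:large} otherwise. Above $4$, a point mass has cost zero. Integration gives
\[
\Pi(\cH)\le C_L(k+k^2/d)\log(2kd)+C(m+1)^2k^L\log(2d)+C_Lk^2\log(2k),
\]
which is the claimed upper bound.

Finally, $\cH$ contains $x\mapsto\relu(w\cdot x)$ for every unit vector $w$. There are $2^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$. The corresponding functions differ by at least $1/2$ in sup norm. Hence $\log N(\cH,\eps)=\Omega(d)$ for $\eps<1/16$, and $\Phi(\cH)=\Omega(d)$.
\end{proof}

\section{Optimal loss for bounded $k$-ReLUs}

\paragraph{Proof roadmap.}
We split the instances online into $O(\log d)$ streams. Each stream has bounded covariance and lies in a subspace of controlled dimension. In predictable coordinates for these subspaces, ordinary chaining proves the following proposition. We then apply it to a random branch. All vector norms are Euclidean.

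\begin{proposition}\label{prop:rad}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Suppose that $\xi_{<t}$ determines a vector $z_t\in\R^d$ and a $1$-Lipschitz function $\phi_t$ with $\phi_t(0)=0$. If $\sum_t\|z_t\|^2\le V$ for every outcome, then
\[
\E\sup_{\|w\|\le1}\Big|\sum_t\xi_t\phi_t(w\cdot z_t)\Big|\le C\sqrt{V\log(2d)} .
\]
\end{proposition}

\subsection{Splitting a stream of vectors}

\begin{lemma}\label{lem:split}
Fix $\beta>0$. There is an online rule that, after reading $z_t$, outputs a decomposition $z_t=r_t+p_t$ and a subspace $E_t$ with $p_t\in E_t$ and $E_{t-1}\subseteq E_t\subseteq\operatorname{span}(z_1,\dots,z_t)$, such that
\[
\sum_{t\le n}r_tr_t^\top\preceq\beta I,\qquad\beta\dim E_n+\sum_{t\le n}\|p_t\|^2\le\sum_{t\le n}\|z_t\|^2 .
\]
\end{lemma}

\begin{proof}
Maintain a matrix $0\preceq A\preceq\beta I$, initially zero, and let $E=\ker(\beta I-A)$. Process $z_t$ over one unit of continuous time. During this time, increase $A$ at rate $vv^\top$, where $v$ is the projection of $z_t$ onto the current $E^\perp$.

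This evolution is well defined. While $E$ is unchanged, $v$ is constant, and $\beta I-A$ vanishes on $E$ and is positive definite on $E^\perp$. When it first becomes singular on $E^\perp$, it is still positive semidefinite and $E$ grows. This happens at most $d$ times. By induction the range of $A$, and hence $E$, stays in the span of the vectors read so far.

Let $A_t$ and $E_t$ be the values after processing $z_t$. Put $r_t=\int_0^1v(s)\,ds$, so that $p_t=\int_0^1(z_t-v(s))\,ds\in E_t$. Jensen's inequality and Pythagoras' theorem give
\[
r_tr_t^\top\preceq A_t-A_{t-1},\qquad
\|p_t\|^2\le\|z_t\|^2-\int_0^1\|v(s)\|^2ds=\|z_t\|^2-\operatorname{tr}(A_t-A_{t-1}).
\]
Sum over $t$, and use $A_n\preceq\beta I$ and $\operatorname{tr}A_n\ge\beta\dim E_n$.
\end{proof}

\subsection{Chaining in predictable coordinates}

We use Dudley's tail bound~\cite[Theorem 8.1.6]{Ver}. Suppose that a continuous process on a compact metric space $(\Theta,\varrho)$ satisfies $\E e^{s(X_\theta-X_{\theta'})}\le e^{s^2\varrho(\theta,\theta')^2/2}$ for all $s,\theta,\theta'$. Then, for $u\ge0$, with probability at least $1-2e^{-u^2}$,
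\begin{equation}\label{eq:dudley}
\sup_{\theta,\theta'}|X_\theta-X_{\theta'}|\le C\Big(\int_0^\infty\sqrt{\log N(\Theta,\varrho,r)}\,dr+u\diam\Theta\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
By rescaling, assume $V=1$. Let $J=\lfloor\log_4d\rfloor+1$ and $a_j=2^j/\sqrt d$ for $j\in\Z$, so that $1<a_J\le2$.

\emph{Step 1 (decomposition).} Put $p_t^0=z_t$ and $E_t^0=\R^d$. For $j=1,\dots,J$, apply Lemma~\ref{lem:split} to $(p_t^{j-1})_t$ with $\beta=a_j^2$. Call the outputs $r_t^j,p_t^j,E_t^j$; they are determined by $\xi_{<t}$. Let $D_j=\dim E_n^j$. Telescoping gives $\sum_{j=1}^Ja_j^2D_j\le1$. Hence $D_J=0$ and $z_t=\sum_{j=1}^Jr_t^j$. Since $E_t^j\subseteq E_t^{j-1}$, we have $r_t^j\in E_t^{j-1}$. Since $a_0^2D_0=1$, we also have
\begin{equation}\label{eq:budget}
\sum_{j=1}^Ja_j^2D_{j-1}\le8 .
\end{equation}

\emph{Step 2 (coordinates).} Maintain an ordered orthonormal basis of $E_t^{j-1}$, extending it whenever the subspace grows. Let $\bar r_t^j\in\R^d$ list the coordinates of $r_t^j$, padded with zeros. This vector is determined by $\xi_{<t}$. Later extensions of the basis do not change it, so $\sum_t\bar r_t^j(\bar r_t^j)^\top\preceq a_j^2I$. For $\theta\in(\R^d)^J$, define
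\[
X_\theta=\sum_t\xi_t\phi_t\Big(\sum_{j=1}^J\theta_j\cdot\bar r_t^j\Big),\qquad
\varrho(\theta,\theta')=\sum_{j=1}^Ja_j\|\theta_j-\theta_j'\| .
\]
Then $X_\theta-X_{\theta'}=\sum_t\xi_tq_t$, where $q_t$ is predictable and $\sum_tq_t^2\le\varrho(\theta,\theta')^2$ on every outcome. The process $\exp(\sum_{i\le t}(s\xi_iq_i-s^2q_i^2/2))$ is a supermartingale, so $X$ satisfies the increment condition for \eqref{eq:dudley}.

Let $\mathbb B^m$ be the unit ball in the first $m$ coordinates. For any outcome and any $\|w\|\le1$, let $\theta_j\in\mathbb B^{D_{j-1}}$ list the coordinates of the projection of $w$ onto $E_n^{j-1}$. Then $\sum_t\xi_t\phi_t(w\cdot z_t)=X_\theta$.

\emph{Step 3 (fixed dimensions).} Fix integers $0\le m_j\le d$ with $\sum_{j=1}^Ja_j^2m_j\le9$, and let $\Theta=\prod_{j=1}^J\mathbb B^{m_j}$. Its diameter is at most $8$. For an integer $i\le J$, cover $\Theta$ as follows. Replace $\theta_j$ by $0$ if $j\le i$, and by a point of a $4^{i-j}$-net of $\mathbb B^{m_j}$ if $j>i$. The error is at most $2a_i+a_i$. Each net can be taken of size at most $(3\cdot4^{j-i})^{m_j}$, so the cover has logarithmic size at most $4\sum_{j>i}(j-i)m_j$. The integral in \eqref{eq:dudley} is thus at most
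\[
\sum_{i<J}6a_i\sum_{j>i}\sqrt{(j-i)m_j}=6\Big(\sum_{l\ge1}2^{-l}\sqrt l\Big)\sum_{j=1}^Ja_j\sqrt{m_j}\le C\sqrt J ,
\]
by Cauchy--Schwarz. As $X_0=0$, we get $\sup_\Theta|X_\theta|\le C(\sqrt J+u)$ with probability at least $1-2e^{-u^2}$.

\emph{Step 4 (random dimensions).} Put $n_j=\lceil Ja_j^2D_{j-1}\rceil$. By \eqref{eq:budget}, $\sum_jn_j\le9J$, so the vector $(n_j)$ takes at most $\binom{10J}{J}\le2^{10J}$ values. It determines the integers $m_j=\min\{d,\lfloor n_j/(Ja_j^2)\rfloor\}$. These satisfy $m_j\ge D_{j-1}$ and the condition of Step 3. By a union bound, the supremum in the proposition exceeds $C(\sqrt J+u)$ with probability at most $2^{10J+1}e^{-u^2}$. Integrating this tail gives an expectation of at most $C\sqrt J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shallow}}

\begin{proof}
Take a finite realizable tree in which every branch has total gap at least $V>0$. Follow a random branch, taking the larger edge label when $\xi_t=1$ and the smaller when $\xi_t=-1$. Write the label taken as $\mu_t+\xi_t\Delta_t/2$ with $\Delta_t\ge0$, so that the gap is $\Delta_t^2$. Define predictable weights $\alpha_t\in[0,\Delta_t]$ by
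\[
\alpha_t\Delta_t=\min\Big\{\Delta_t^2,\ \Big(V-\sum_{s<t}\Delta_s^2\Big)_+\Big\}.
\]
On every branch, $\sum_t\alpha_t^2\le\sum_t\alpha_t\Delta_t=V$.

Let $f_\xi$ be the unclipped form of a network realizing the branch. When $\Delta_t>0$, the larger label exceeds $-1$ and the smaller is below $1$. Undoing the clipping can then only move the value away from $\mu_t$, so $\xi_t(f_\xi(x_t)-\mu_t)\ge\Delta_t/2$. Multiply by $\alpha_t$, sum, and use $\E[\xi_t\alpha_t\mu_t]=0$:
\[
\frac V2\le\E\sum_t\xi_t\alpha_tf_\xi(x_t)\le k\,\E\sup_{\|w\|\le1}\Big|\sum_t\xi_t\alpha_t\sigma(w\cdot x_t)\Big|\le Ck\sqrt{V\log(2d)} .
\]
The last step is Proposition~\ref{prop:rad} with $z_t=\alpha_tx_t$ and $\phi_t(u)=\alpha_t\sigma(u/\alpha_t)$, taking $\phi_t=0$ if $\alpha_t=0$. Hence $V\le Ck^2\log(2d)$.
\end{proof}

\end{document}
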